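# The Second-Order Cost of an Unknown Pole for Seasonally Persistent Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of not knowing the location of a spectral pole, when the persistence parameter $\delta$ is to be estimated, is determined. The setting is a zero-mean Gaussian series of length $N$ from an analytic parametric Gegenbauer model, with $0<\delta<1/2$ and the pole strictly between zero and the Nyquist frequency. To first order the cost is known to be nil. We average mean square error over an arbitrary fixed smooth weight on the parameter space. Every estimator then does worse, by at least $\{c+o(1)\}(\log N)^2/N^2$, than the exact maximum likelihood estimator that is told the pole. The best constant $c>0$ is identified in terms of modulated fractional Gaussian noise. It is attained, for all weights at once, by averaging over the pole with the profile likelihood. Joint maximum likelihood does not attain it. That estimator acquires an extra downward bias of order $(\log N)/N$, and it remains strictly suboptimal after any continuous plug-in correction of this order. As $\delta\downarrow0$, after $N\to\infty$, the excess risk of uncorrected maximum likelihood tends to $7/\{12-8\zeta(3)\}\approx2.94$ times the minimum.

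## 1 Introduction

This paper asks how much accuracy is lost in estimating the persistence parameter $\delta$ of a seasonally persistent process when the location $\xi$ of its pole must also be estimated. The pole can be located to within $O(1/N)$, and first-order theory answers that nothing is lost (Giraitis, Hidalgo and Robinson, 2001).

McCoy, Olhede and Stephens (2007) raise two points that first-order theory cannot decide. In their Section 1.2 they suggest, by analogy with Robins, Rotnitzky and Zhao (1994), that an estimated pole might serve better than the true one for estimating $\delta$, and they leave the question open. In their Section 5.1 they propose profile likelihood. They expect the fast convergence of the pole estimator to protect it from the drawbacks described by Berger, Liseo and Wolpert (1999).

We settle both points at second order, for the exact Gaussian likelihood and averaged mean square error. Ignorance of the pole has an unavoidable cost, comparable to discarding a multiple of $\log^2N$ observations. Maximizing over the pole costs strictly more than is necessary.

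The mechanism is as follows. The pole is located essentially from a bounded number of Fourier coefficients, whose variances are of order $N^{2\delta}$. Each of these coefficients carries information of order $\log^2N$ about $\delta$, and locating the pole uses up part of that information.

### 1.1 The Model

Let $X=(X_0,\dots,X_{N-1})^\top$ be a sample from a zero-mean stationary Gaussian process with spectral density
$$
f(\lambda)=\sigma^2g(\lambda;\theta)\,\bigl|4\sin\pi(\lambda-\xi)\sin\pi(\lambda+\xi)\bigr|^{-2\delta},\qquad\lambda\in\mathbb R/\mathbb Z. \tag{1}
$$
Write $\vartheta=(\delta,\log\sigma^2,\theta)$ and $\psi=(\vartheta,\xi)$. The following is assumed throughout.

**Assumption.** The parameter space $\Psi=\Theta\times\Xi$ is a compact rectangle with non-empty interior, on which $\delta$ and $\xi$ lie in $(0,1/2)$. The function $g$ is positive, even in $\lambda$, and real-analytic in $(\lambda,\theta)$. The map $(\sigma^2,\theta)\mapsto\sigma^2g(\cdot\,;\theta)$ is injective. For each $\theta$, the functions $1$ and $\partial\log g/\partial\theta_i$ are linearly independent.

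This covers the pure Gegenbauer model and identifiable, causal, invertible GARMA models. With $\nabla$ the gradient in $\vartheta$, put
$$
\mathcal F(\psi)=\frac12\int_{-1/2}^{1/2}\nabla\log f\,(\nabla\log f)^\top d\lambda,\qquad J(\psi)=\{\mathcal F(\psi)^{-1}\}_{11}.
$$
Thus $J/N$ is the usual asymptotic variance for $\delta$.

### 1.2 Estimators and Their Regret

Let $\ell(\vartheta,\eta)$ be the exact log-likelihood when the pole is placed at $\eta$. Let $\hat\vartheta(\eta)$ be a measurable maximizer over $\Theta$, with first entry $\hat\delta(\eta)$. The profile log-likelihood is $\ell^P(\eta)=\ell\{\hat\vartheta(\eta),\eta\}$. Let $\hat\xi$ maximize it over $\Xi$, and put $\hat\psi=(\hat\vartheta(\hat\xi),\hat\xi)$. We compare
$$
\delta^\circ=\hat\delta(\xi),\qquad
\hat\delta=\hat\delta(\hat\xi),\qquad
\tilde\delta=\frac{\int_\Xi\hat\delta(\eta)e^{\ell^P(\eta)}d\eta}{\int_\Xi e^{\ell^P(\eta)}d\eta}.
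$$
The first is an *oracle* that uses the true pole. The second is the joint, or profile, maximum likelihood estimator (MLE). The third is the *averaged* estimator.

A *weight* is a twice continuously differentiable probability density $\varpi$ with compact support in the interior of $\Psi$. The *regret* of an estimator $T_N=T_N(X)$ is
$$
\rho_N(T_N)=\frac{N^2}{\log^2N}\int\bigl\{E_\psi(T_N-\delta)^2-E_\psi(\delta^\circ-\delta)^2\bigr\}\varpi(\psi)\,d\psi. \tag{2}
$$
The averaging excludes estimators that merely favour one parameter value.

### 1.3 Contributions of the Paper

1. We show that differentiating the score for the pole with respect to $\delta$ multiplies it, to leading order, by $-2\log N$ (Proposition 3).
2. We find the joint limit law of $\hat\delta-\delta^\circ$ and $\tilde\delta-\delta^\circ$, and hence the bias caused by estimating the pole (Theorem 1).
3. We prove a positive lower bound on the limiting regret of every estimator (Theorem 2).
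4. We show that $\tilde\delta$ attains the bound, and that no continuous plug-in correction of $\hat\delta$ of order $(\log N)/N$ does (Theorem 3).
5. We evaluate the constants in the limit $\delta\downarrow0$ (Theorem 4).

### 1.4 Connections with Earlier Work

Giraitis et al. (2001) proved that their Whittle estimator of $\delta$ has the same limit law whether or not the pole is known. Hidalgo and Soulier (2004) and Hidalgo (2005) obtained semiparametric counterparts. McCoy et al. (2007) evaluate the periodogram on a grid aligned with the pole. We borrow that device in the proofs, but use none of their limit theorems. We know of no earlier second-order risk bound for an unknown pole.

In regular parametric problems, efficient likelihood estimators typically differ in mean square error by $O(N^{-2})$, which amounts to a bounded number of observations (Hodges and Lehmann, 1970). Bias-adjusted maximum likelihood is optimal at that order (Pfanzagl and Wefelmeyer, 1978). The closest non-regular result is that of Akahira (2016). There an unknown truncation point, also estimable at rate $N$, causes a loss of order $N^{-2}$ for the natural parameter of an exponential family. In model (1) the loss is of larger order, and bias adjustment does not restore optimality.

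Our treatment of the likelihood ratio follows Ibragimov and Has'minskii (1981), in whose theory averaging can beat maximization for the non-regular parameter itself. Here the advantage passes to a regular parameter. The exponentiated profile likelihood is used as a posterior by Lee, Kosorok and Fine (2005). Our covariance estimates are of the type proved by Robinson (1995) and, for seasonal poles, by Olhede, McCoy and Stephens (2004).

## 2 Distributional Results for the Likelihood near the Pole

### 2.1 The Limiting Likelihood Ratio

Let $\mathcal N(t)$ be circular complex fractional Gaussian noise with spectral density $|x|^{-2\delta}$, $x\in\mathbb R$. Let $Q_u$ be the law of the modulated noise $e^{2\pi iut}\mathcal N(t)$, $|t|\le1/2$. Define
$$
\Lambda(u)=\log\frac{dQ_u}{dQ_0},\qquad \Lambda_N(u)=\ell(\vartheta,\xi+u/N)-\ell(\vartheta,\xi).
$$
Unless stated otherwise $\Lambda$ is taken under $Q_0$. Its law depends only on $\delta$.

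**Proposition 1.** *The laws $Q_u$ are equivalent and $\Lambda$ has a continuous version. There are $c,C>0$ such that $E\sup_{|u|\ge t}e^{\Lambda(u)/2}\le Ce^{-ct}$ for $t\ge0$. For interior $\psi$, the process $\Lambda_N$ converges in law under $P_\psi$ to $\Lambda$, in $C[-t,t]$ for every $t$.*

*Proof.* See Appendices A.2 and A.3.

### 2.2 Three Constants

Let $\nu$ be the random probability measure on $\mathbb R$ with density proportional to $e^{\Lambda}$. It is the flat-prior posterior of the pole in the limit problem. Put
$$
\Lambda^*=\max_u\Lambda(u),\qquad\bar\Lambda=\int\Lambda\,d\nu,
$$
$$
V(\delta)=E\int(\Lambda-\bar\Lambda)^2d\nu,\qquad U(\delta)=\operatorname{var}(\Lambda^*-\bar\Lambda),\qquad\mu(\delta)=E\Lambda^*.
$$
So $V$ is the expected posterior variance of the log-likelihood.

**Proposition 2.** *For every $0<\delta<1/2$, the constants $V$, $U$ and $\mu$ are finite and strictly positive. Moreover $E\bar\Lambda=0$, $E\bar\Lambda^2=V$ and $\operatorname{var}\Lambda^*=V+U$.*

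*Proof.* See Appendix A.4.

### 2.3 Dependence of the Score on the Persistence Parameter

Let $S=N^{-1}\partial\ell/\partial\xi$ and $\iota=(1,0,\dots,0)^\top$.

**Proposition 3.** *Uniformly in $\psi\in\Psi$,*
$$
E_\psi S(\psi)^2=O(1),\qquad E_\psi\bigl|\nabla S(\psi)+2(\log N)S(\psi)\,\iota\bigr|^2=o(\log^2N).
$$

*Proof.* See Appendix A.5.

## 3 Second-Order Properties of the Estimators

**Theorem 1. The Effect of Estimating the Pole.** *For interior $\psi$, under $P_\psi$,*
$$
\frac N{\log N}\bigl(\hat\delta-\delta^\circ,\ \tilde\delta-\delta^\circ\bigr)\ \xrightarrow{\ \mathcal L\ }\ -2J(\psi)\,(\Lambda^*,\bar\Lambda).
$$
*Every moment of the left side is bounded, uniformly on compact subsets of the interior of $\Psi$. In particular*
$$
E_\psi\hat\delta-E_\psi\delta^\circ=-\{2J\mu+o(1)\}\frac{\log N}N,\qquad E_\psi\tilde\delta-E_\psi\delta^\circ=o\Bigl(\frac{\log N}N\Bigr).
$$

*Proof.* See Appendix A.6.

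**Theorem 2. The Lower Bound.** *For every weight $\varpi$ and every sequence of estimators $T_N$,*
$$
\liminf_{N\to\infty}\rho_N(T_N)\ \ge\ 4\int J(\psi)^2V(\delta)\,\varpi(\psi)\,d\psi\ >\ 0.
$$

**Theorem 3. Averaging Attains the Bound and Maximization Does Not.** *For every weight $\varpi$,*
$$
\rho_N(\tilde\delta)\to4\int J^2V\,\varpi\,d\psi .
$$
*For every continuous function $\beta$ on $\Psi$,*
$$
\rho_N\Bigl\{\hat\delta+\beta(\hat\psi)\frac{\log N}N\Bigr\}\to\int\bigl\{4J^2(V+U)+(\beta-2J\mu)^2\bigr\}\varpi\,d\psi,
$$
*and this limit is strictly larger than the first.*

*Proof of Theorems 2 and 3.* See Appendix A.7.

**Note I.** Discarding $d=o(N)$ observations raises $J/N$ by about $Jd/N^2$. On that scale, the least possible loss corresponds to $4JV\log^2N$ observations. The loss of the MLE corresponds to $4J(V+U+\mu^2)\log^2N$.

**Note II.** The weight may be supported in any small open set. In every such set, therefore, the worst-case excess mean square error of any estimator is at least a positive multiple of $(\log N)^2/N^2$ for large $N$.

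**Note III.** Theorem 2 applies to the Whittle and demodulated Whittle estimators, and to estimators that depend on $\varpi$. It leaves open whether an approximate likelihood procedure can gain from estimating a known pole. It does show that no such gain can close the gap to $\delta^\circ$.

## 4 Example: Weak Persistence

**Theorem 4. The Constants for Small $\delta$.** *As $\delta\downarrow0$,*
$$
V(\delta)\to6-4\zeta(3)\approx1.192,\qquad V(\delta)+U(\delta)\to\tfrac54,\qquad\mu(\delta)\to\tfrac32 .
$$

*Proof.* See Appendix A.8.

Hence $V+U+\mu^2\to7/2$, and the regret of the MLE is about $2.94$ times the minimum. In this limit the best bias correction removes most of the difference, leaving an excess of about five per cent.

For the pure Gegenbauer model, $g\equiv1$, Parseval's identity gives
$$
J^{-1}=4\sum_{k\ge1}k^{-2}\cos^2(2\pi k\xi)=\pi^2/6+8\pi^2(\xi-1/4)^2 .
$$
Take a weekly cycle in daily data, so that $\xi=1/7$, and let $\delta$ be small. The two losses in Note I are then about $1.87\log^2N$ and $5.49\log^2N$ observations.

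## 5 Discussion

A nuisance parameter can be estimable at rate $N$, have no first-order effect, and still cost an unbounded number of observations. For a spectral pole the least possible cost is achieved by $\tilde\delta$. It uses only the functions $\hat\delta(\eta)$ and $\ell^P(\eta)$, which a profile analysis computes in any case.

The limit laws and biases in Theorem 1 hold at each interior parameter value. The mean square error comparisons are proved only in the averaged form (2). All results are asymptotic on a logarithmic scale, so terms of lower order may matter at realistic sample sizes. We have not treated non-Gaussian series, an unknown mean, or a pole at $0$ or $1/2$.

## A Appendix: Proofs

Throughout, $N$ is large and $\varepsilon>0$ is arbitrarily small. Positive constants $c,C$ may depend on $\varepsilon$ and on the orders of moments and derivatives. They do not depend on $N$, $\psi$ or the frequency grid. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ the Schatten norm, so $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We write $A\asymp B$ for $cB\le A\le CB$, and $e_j$ for the coordinate vectors.

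### A.1 Bounding the Covariance Matrix and Its Derivatives

Take any grid $\lambda_j=\alpha+j/N$, $-N/2<j\le N/2$, and the orthonormal basis
$$
v_j=N^{-1/2}\bigl(e^{2\pi i\lambda_j\{t-(N-1)/2\}}\bigr)_{0\le t<N}.
$$
In this basis the Toeplitz matrix $T(h)$ with symbol $h$ has entries
$$
T(h)_{jk}=\int h\,\varphi_j\varphi_k\,d\lambda,\qquad\varphi_j(\lambda)=\frac{\sin\pi N(\lambda-\lambda_j)}{\sqrt N\sin\pi(\lambda-\lambda_j)}.
$$
The $\varphi_j$ are orthonormal, and $|\varphi_j(\lambda)|\le C\sqrt N/(1+N|\lambda-\lambda_j|)$. Distances between frequencies are measured on $\mathbb R/\mathbb Z$. The covariance matrix of $X$ is $\Sigma=T(f)$. Put
$$
s(\lambda)=1+N|\lambda-\xi|,\qquad r(\lambda)=\min\{s(\lambda),s(-\lambda)\},\qquad y=r-1,
$$
and write $s_j=s(\lambda_j)$, $r_j=r(\lambda_j)$.

**Lemma A.1.** *Fix $a_0<1$. For $|a|\le a_0$,*
$$
(1+C|a|)^{-1}\operatorname{diag}(r_j^{-a})\le T(y^{-a})\le(1+C|a|)\operatorname{diag}(r_j^{-a}).
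$$

*Proof.* We use the argument of Stein (1957) for power weights. Fix $\gamma\in(a_0/2,1/2)$. Since $|y-r_j|\le1+N|\lambda-\lambda_j|$, treating the range $1/2\le y/r_j\le2$ separately gives
$$
\frac{|(r_j/y)^{a/2}-1|}{1+N|\lambda-\lambda_j|}\le C|a|\,\frac{(r_j/y+y/r_j)^\gamma}{r_j+y}.
$$
Each unit interval contains boundedly many $r_j$. Schur's test, with test functions $y^{-1/2}$ and $r_j^{-1/2}$, therefore yields
$$
\Bigl\|y^{-a/2}\sum_jz_jr_j^{a/2}\varphi_j-\sum_jz_j\varphi_j\Bigr\|_{L^2}\le C|a|\,|z|.
$$
This proves the upper bound. The lower bound follows from the upper bound for $-a$ and the Cauchy–Schwarz inequality $T(h)^{-1}\le T(1/h)$. ∎

It follows that $\Sigma\asymp\operatorname{diag}\{(N/r_j)^{2\delta}\}$. Hence
$$
\Sigma(\vartheta',\xi+u/N)\le C(1+|u|)^{2\delta}\,\Sigma(\vartheta,\xi)\qquad\text{if }|\vartheta'-\vartheta|\le1/\log N. \tag{A-1}
$$

Let $F=N^{-2\delta}f$. Put $w_j=F(\lambda_j)$ if $r_j\ge2$, and $w_j=\lim_{\lambda\to\xi}|\lambda-\xi|^{2\delta}f(\lambda)$ otherwise. Then $w_j\asymp r_j^{-2\delta}$. Let $W=\operatorname{diag}(w_j)$.

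Let $D$ denote a product of $b$ partial derivatives $\partial_i=\partial/\partial\vartheta_i$ and $m$ factors $N^{-1}\partial/\partial\xi$, the grid being held fixed. Define
$$
R[D]=W^{-1/2}\{DT(F)\}W^{-1/2},\qquad d_j[D]=\frac{DF}F(\lambda_j)\,1\{r_j\ge2\},\qquad R=R[1]\asymp I.
$$
Fix a smooth $\chi$ with $0\le\chi\le1$, $\chi(\lambda)+\chi(-\lambda)=1$, and $\chi=1$ near $\Xi$. Define $R^+[D]$ by replacing $T(F)$ with $T(\chi F)$, and put $d_j^+=\chi(\lambda_j)d_j$.

When $m=0$ we have $|Df|\le Cf\,(N/y)^\varepsilon$. Also $|\partial_iF|\le C(\log N)F\,(y^{1/\log N}+y^{-1/\log N})$. Lemma A.1, with $\varepsilon p<1$, gives
$$
\|\Sigma^{-1/2}(D\Sigma)\Sigma^{-1/2}\|_p\le CN^{1/p}\quad(m=0,\ p<\infty),\qquad\|R[\partial_i]\|\le C\log N. \tag{A-2}
$$

**Lemma A.2.** *For $s_j\ge s_k$,*
$$
\bigl|R^+[D]_{jk}-d_j^+1\{j=k\}\bigr|\le
\begin{cases}Cs_j^{\delta-1+\varepsilon}s_k^{-\delta+\varepsilon},&m=0,\\ C(s_js_k)^{\delta-1+\varepsilon},&m\ge1,\end{cases}
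$$
*and $|d_j^+|\le Cs_j^{-m}\log^b(2s_j)$. The same bounds hold for $R[D]-R^+[D]$ and $d_j-d_j^+$, with $s(-\lambda)$ in place of $s(\lambda)$. If $b=0$, the constants remain bounded as $\delta\downarrow0$.*

*Proof.* The bound on $d_j^+$ is immediate from (1).

Let $\kappa$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-1,1]$. Let $\kappa_N$ be the periodization of $N\kappa(N\cdot)$. Convolution with $\kappa_N$ does not change a Toeplitz matrix of size $N$. Hence $DT(\chi F)=T(h)$, where $h=D\{(\chi F)*\kappa_N\}$.

Put $a=2\delta+m-\varepsilon$ with $\varepsilon\le2\delta$, or $a=2\delta+m$ if $b=0$. We claim that
$$
|h|+\frac sN|h'|\le Cs^{-a},\qquad\text{and}\qquad|h-\chi DF|\le Cs^{-a-1}\ \text{ where }s\ge2. \tag{A-3}
$$
Fix $\lambda$ and let $s=s(\lambda)$. If $s\ge2$, take a smooth cutoff $\omega$ equal to $1$ within $s/(8N)$ of $\lambda$ and to $0$ beyond $s/(4N)$. If $s<2$, take $\omega=0$. Hold $\omega$ fixed while differentiating.

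The function $\omega\chi DF$ is $O(s^{-a})$ and has derivative $O(Ns^{-a-1})$. Its convolution with $\kappa_N$ obeys the same bounds, and differs from it by $O(s^{-a-1})$.

The rest of $h(\lambda)$ is $D\int\chi F\,\Phi$, where $\Phi(\lambda')=\{1-\omega(\lambda')\}\kappa_N(\lambda-\lambda')$. For every $i$ and $p$,
$$
|\Phi^{(i)}(\lambda')|\le CN^{1+i}(s+N|\lambda'-\xi|)^{-p}.
$$
Substitute $\lambda'=\xi+x/N$. The singularity then no longer moves with $\xi$, and derivatives in $\xi$ fall only on smooth factors. So this part is at most
$$
C\int|x|^{-2\delta}(1+|\log|x||)^b(s+|x|)^{-p}dx\le Cs^{2-p}.
$$
The same argument applies to $h'/N$. This proves (A-3).

By (A-3), according as $N|\lambda-\lambda_j|\le s_j/2$ or not,
$$
\frac{|h(\lambda)-h(\lambda_j)|}{1+N|\lambda-\lambda_j|}\le C\frac{\min(s,s_j)^{-a}}{s+s_j}.
$$
Orthonormality of the $\varphi_j$ now gives, for $s_j\ge s_k$,
$$
|T(h)_{jk}-h(\lambda_j)1\{j=k\}|\le C\int_1^\infty\frac{\min(t,s_j)^{-a}\,dt}{(t+s_j)(1+|t-s_k|)}\le C\frac{\log(2s_j)}{s_j\,s_k^{\min(a,1)}}.
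$$
For the last step, split the integral at $s_k/2$ and $2s_j$. Multiply by $(w_jw_k)^{-1/2}\le C(s_js_k)^\delta$, and use (A-3) to replace $h(\lambda_j)/w_j$ by $d_j^+$. The pole at $-\xi$ is handled in the same way. ∎

Summing these bounds, and renaming $\varepsilon$, we obtain
$$
|R[D]_{jj}-d_j|\le Cr_j^{-1+\varepsilon},\qquad|(R[D]-d_j)e_j|\le Cr_j^{-1/2+\varepsilon}\qquad(m=0), \tag{A-4}
$$
$$
\|R[D]\|_2\le C,\qquad\|R[D]\|_1\le\sum_j|R[D]e_j|\le CN^{\delta+\varepsilon}\qquad(m\ge1). \tag{A-5}
$$
Since $R\asymp I$, we also have $|(R^{-1}-I)e_j|\le Cr_j^{-1/2+\varepsilon}$. Three consequences will be needed.

*Fisher information.* Let $\mathcal F_N$ be the exact information matrix for $\vartheta$. Its entries are $\frac12\operatorname{tr}(\Sigma^{-1}\partial_i\Sigma\,\Sigma^{-1}\partial_k\Sigma)$. Normalize by $W$ and apply the four factors to $e_j$ in turn, using (A-2) and (A-4). The entry becomes
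$$
\tfrac12\sum_{r_j\ge2}(\partial_i\log f\;\partial_k\log f)(\lambda_j)+O(N^{1/2+\varepsilon}).
$$
Hence $\mathcal F_N/N\to\mathcal F$ uniformly on $\Psi$. By (A-5), $E_\psi S^2\le C$.

*Change of pole.* For a variable $H=X^\top BX+\text{constant}$, all $L^p$ norms are comparable, by Gaussian hypercontractivity. Let $\Sigma'=\Sigma(\vartheta,\xi+u/N)$. Then (A-1) and (A-5) give $\|\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_2\le C(1+|u|)^2$. Comparing means and variances,
$$
\|H\|_{L^p(\vartheta,\xi)}\le C(1+|u|)^2\,\|H\|_{L^2(\vartheta,\xi+u/N)}. \tag{A-6}
$$

*Derivatives of $\ell$.* For $b+m\ge1$, $D\ell$ is a linear combination of terms $X^\top\Sigma^{-1/2}\Pi\Sigma^{-1/2}X$ and $\operatorname{tr}\Pi$. Here $\Pi$ is a product of matrices $\Sigma^{-1/2}(D'\Sigma)\Sigma^{-1/2}$. By Hölder's inequality, $\|\Pi\|_1\le CN$ and $\|\Pi\|_2\le C\sqrt N$ if $m=0$, while $\|\Pi\|_1\le CN^{\delta+\varepsilon}$ if $m\ge1$. Thus, in every $L^p(P_\psi)$,
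$$
\nabla^2\ell(\psi)=-\mathcal F_N(\psi)+O(\sqrt N),\qquad\nabla\mathcal F_N=O(N). \tag{A-7}
$$
For $\psi$ in a compact subset of the interior of $\Psi$, (A-1) and Sobolev's inequality give
$$
\Bigl\|\sup_{|\vartheta'-\vartheta|\le1/\log N,\ |u|\le t}|D\ell(\vartheta',\xi+u/N)|\Bigr\|_{L^p}\le C(1+t)^2\times\begin{cases}N,&m=0,\\N^{\delta+\varepsilon},&m\ge1.\end{cases} \tag{A-8}
$$

### A.2 Convergence of the Likelihood Ratio

Write $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. Under $Q_u$, the Fourier coefficients of the observed noise have covariance
$$
\mathbf G(u)_{jk}=\int_{\mathbb R}|x-u|^{-2\delta}\operatorname{sinc}(x-j)\operatorname{sinc}(x-k)\,dx,\qquad j,k\in\mathbb Z.
$$
Multiply the $j$th coefficient by $\max(|j|,1)^\delta$. Call the resulting sequence $\mathbf Y$ and its covariance $\mathbf R(u)$. Observing $\mathbf Y$ is equivalent to observing the noise.

Let $\psi_N\to\psi$ and take the aligned grid $\alpha=\xi_N$. With $W$ fixed at $\psi_N$, put $Y_j=N^{-\delta_N}w_j^{-1/2}v_j^*X$. Let $R_N(u)$ be the covariance of $Y$ when the pole is $\xi_N+u/N$. Let $R_N^+(u)$ be its part with symbol $\chi F$, and let a dot denote $d/du$. Extend $R_N$ to $\ell^2(\mathbb Z)$ by the identity, and its derivatives by zero.

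Substitute $\lambda=\xi_N+x/N$. By dominated convergence, the entries of $R_N^+(u)$ tend to those of $\mathbf R(u)$. So do their derivatives in $u$, because derivatives of all orders are locally bounded. By Lemma A.2, each fixed column of $R_N-R_N^+$ tends to zero in norm. The same lemma supplies square-summable majorants for each column of $R_N^+$ and for the whole of $\dot R_N^+$. For bounded $u$ we have $R_N(u)\asymp I$, so
$$
R_N(u)^{\pm1}\to\mathbf R(u)^{\pm1}\ \text{strongly},\qquad\|\dot R_N^+(u)-\dot{\mathbf R}(u)\|_2\to0. \tag{A-9}
$$
Lemma A.1, and Lemma A.2 with $b=0$, pass to these limits, with $r_j=s_j=1+|j-u|$. In particular $\mathbf R(u)-\mathbf R(0)$ is smooth in Hilbert–Schmidt norm, and
$$
\|\mathbf R(u)^{\pm1}\|+\Bigl\|\frac d{du}\mathbf R(u)^{-1}\Bigr\|\le C(1+|u|)^{2\delta}. \tag{A-10}
$$
The $Q_u$ are therefore equivalent, by the Feldman–Hájek theorem.

For fixed $j,k$ we have $|EY_jY_k|\le C\int F|\varphi_j(\lambda)\varphi_k(-\lambda)|d\lambda$. At each $\lambda$ one of the two kernels is $O(N^{-1/2})$, so this tends to zero. Hence $Y\to\mathbf Y$ in finite-dimensional law.

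In the time domain, the Toeplitz matrices with symbols $\chi(\lambda)F$ and $\chi(-\lambda)F$ are transposes of each other. They therefore contribute equally to the score. With $B_N=R_N^{-1}\dot R_N^+R_N^{-1}$, this gives
$$
\dot\Lambda_N(u)=\{Y^*B_N(u)Y-EY^*B_N(u)Y\}+\operatorname{tr}\bigl[B_N(u)\{R_N(0)-R_N(u)\}\bigr].
$$
By (A-9), $B_N(u)\to\mathbf R^{-1}\dot{\mathbf R}\mathbf R^{-1}(u)$ in Hilbert–Schmidt norm, boundedly on compact sets. The difference $R_N(0)-R_N(u)$ is bounded in that norm and converges entrywise, so the trace converges.

For Hermitian $B$ we have $\operatorname{var}(Y^*BY)\le C\|B\|_2^2$. We may therefore integrate in $u$ and approximate by finite blocks. This proves finite-dimensional convergence of $\Lambda_N$. Tightness follows because $E\dot\Lambda_N(u)^2$ is locally bounded.

The log-likelihood ratio of $(\mathbf Y_j)_{|j|\le n}$ satisfies the same score formula, with the finite sections of $\mathbf R$ in place of $R_N$ and $R_N^+$. So it has the same limit as $n\to\infty$. By martingale convergence that limit is $\Lambda$. In particular,
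$$
\Lambda(u)-E\Lambda(u)\ \text{ is the centred form }-\mathbf Y^*K(u)\mathbf Y,\qquad K(u)=\mathbf R(u)^{-1}-\mathbf R(0)^{-1}. \tag{A-11}
$$

### A.3 Tails of the Likelihood Ratio

Put $Z(v)=\exp\{\ell(\vartheta+v_1/\sqrt N,\xi+v_2/N)-\ell(\psi)\}$, for those $v=(v_1,v_2)$ that keep the parameter in $\Psi$. We show that
$$
E_\psi\sup_{|v|\ge t}Z(v)^{1/2}\le Ce^{-ct},\qquad t\ge0. \tag{A-12}
$$
Fatou's lemma then completes the proof of Proposition 1.

Let $\tilde\psi$ be the parameter corresponding to $v$, with spectral density $\tilde f$ and covariance $\tilde\Sigma$. Let $\tau_i$ be the eigenvalues of $(\Sigma+\tilde\Sigma)^{-1}(\Sigma-\tilde\Sigma)$. The Gaussian affinity formula gives
$$
EZ^{1/2}=\prod_i(1-\tau_i^2)^{1/4}\le\exp\Bigl(-\tfrac14\sum_i\tau_i^2\Bigr).
$$
Bound $\Sigma+\tilde\Sigma$ above by a diagonal matrix, using Lemma A.1. Keep only the diagonal terms of the resulting Hilbert–Schmidt norm. The diagonal errors in (A-4) are square-summable. So, with $L=\log(f/\tilde f)$,
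$$
\sum_i\tau_i^2\ge c\sum_j\tanh^2\{L(\lambda_j)/2\}-C,
$$
where grid points within $1/N$ of a pole are omitted. We bound the last sum in two ways.

Let $\Delta=|\xi-\tilde\xi|$. For a small fixed $\gamma$, we have $L'\le-\delta/(\gamma\Delta)$ on $(\xi,\xi+\gamma\Delta)$. Hence $|L|\ge\delta/4$ there, outside a subinterval of at most half the length. The sum is thus at least $cN\Delta-C$.

Next take $I_0=[0,\min\Xi/2]$. The map $\vartheta\mapsto\log f|_{I_0}$ is injective, and so is its derivative. Indeed, an identity on $I_0$ extends analytically to $[0,\xi)$, the singularity at $\xi$ determines the $\delta$ component, and the Assumption determines the rest. In particular $\mathcal F$ is positive definite. By compactness, $\int_{I_0}L^2\ge c|\vartheta-\tilde\vartheta|^2-C\Delta^2$. Since $L$ and $L'$ are bounded on $I_0$, the sum is at least $cN|\vartheta-\tilde\vartheta|^2-CN\Delta^2-C$.

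A suitable convex combination of the two bounds gives $EZ(v)^{1/2}\le Ce^{-c|v|}$.

Finally, apply Sobolev's inequality to $Z^{1/(2p)}$ on a unit cube, with $p>\dim\Psi$:
$$
\sup Z^{1/2}\le C\int Z^{1/2}\bigl(1+|\partial_v\log Z|^p\bigr)dv.
$$
By Hölder's inequality,
$$
E\{Z^{1/2}|\partial_v\log Z|^p\}\le(EZ^{1/2})^{1/2}\bigl(E\{Z|\partial_v\log Z|^{4p}\}\bigr)^{1/4}.
$$
The last expectation is a moment of the normalized score at its own parameter, and is bounded. Summing over cubes proves (A-12).

### A.4 Properties of the Constants

Put $\Lambda_u=\Lambda(u+\cdot)-\Lambda(u)$. Demodulation by $u$ carries $Q_{u+u'}$ to $Q_{u'}$. Hence $\Lambda_u$ under $Q_u$ has the law of $\Lambda$ under $Q_0$. The density of $\nu$ at $u$ can be written as $e^{\Lambda(u)}\cdot e^{\Lambda_u(-u)}/\int e^{\Lambda_u}$. Change measure with the first factor and integrate over $u$. For every functional $H\ge0$ this gives
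$$
E\int H(\Lambda_u)\,\nu(du)=EH(\Lambda). \tag{A-13}
$$
Passing from $\Lambda$ to $\Lambda_u$ subtracts $\Lambda(u)$ from both $\Lambda^*$ and $\bar\Lambda$.

By Proposition 1, $\Lambda^*\ge0$ has all moments. By (A-13) and Jensen's inequality,
$$
E(\Lambda^*-\bar\Lambda)^p\le E(\Lambda^*)^p,\qquad p\ge1. \tag{A-14}
$$
Further applications of (A-13) give
$$
E\bar\Lambda=0,\qquad E\bar\Lambda^2=V,\qquad E(\Lambda^*)^2=V+E(\Lambda^*-\bar\Lambda)^2.
$$
The last identity is equivalent to $\operatorname{var}\Lambda^*=V+U$.

Almost surely $\Lambda$ is continuous and $\Lambda(u)\le-c|u|$ for large $|u|$. It is therefore not constant, and so $V>0$ and $\mu=E(\Lambda^*-\bar\Lambda)>0$.

It remains to prove $U>0$. Suppose that $\Lambda^*-\bar\Lambda$ is almost surely constant. We derive a contradiction in three steps.

*Step 1: a condition at ties.* For a finitely supported sequence $z$, the law of $\mathbf Y+z$ is equivalent to that of $\mathbf Y$, by the Cameron–Martin theorem. By (A-11), this shift changes $\Lambda$ to
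$$
\Lambda^z(u)=\Lambda(u)-2\operatorname{Re}z^*K(u)\mathbf Y-z^*K(u)z .
$$
Each process $e_j^*K(u)\mathbf Y$ has a smooth version. By (A-10) and the Borel–Cantelli lemma, it is almost surely $O(|u|^{2\delta+\varepsilon})$ as $|u|\to\infty$. The added terms are thus $o(|u|)$.

Consequently, on each finite-dimensional coordinate subspace, $\max\Lambda^z$ is continuous in $z$ and $\overline{\Lambda^z}$ is continuously differentiable. Their difference is almost surely the same constant for all rational $z$, and hence for all $z$. So $\max\Lambda^z$ is differentiable in $z$. If $u\ne u'$ both maximize $\Lambda^z$, the gradients of $\Lambda^z(u)$ and $\Lambda^z(u')$ in $z$ must agree. That is,
$$
e_j^*\{K(u)-K(u')\}(\mathbf Y+z)=0\qquad\text{for all }j. \tag{A-15}
$$

*Step 2: a tie exists.* For an integer $M$ and $0\le t\le\pi/2$, put
$$
z_t=M^\delta(e_M\cos t+e_{-M}\sin t),\qquad q_t(u)=z_t^*\mathbf R(u)^{-1}z_t .
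$$
For integer $u$, $\mathbf G(u)$ is $\mathbf G(0)$ with its indices shifted. Also $|\{\mathbf R(0)^{-1}-I\}e_j|\to0$ as $|j|\to\infty$, by (A-4). So as $M\to\infty$, uniformly in $t$,
$$
M^{-2\delta}\bigl(q_t(0),\,q_t(M),\,q_t(-M)\bigr)\to\bigl(1,\ 2^{2\delta}\sin^2t,\ 2^{2\delta}\cos^2t\bigr).
$$
Lemma A.1 gives
$$
q_t(u)\asymp(1+|u-M|)^{2\delta}\cos^2t+(1+|u+M|)^{2\delta}\sin^2t .
$$
Since $2^{2\delta}<2$, we can fix $M$ so that zero minimizes no $q_t$, all minimizers of $q_0$ are positive, and all minimizers of $q_{\pi/2}$ are negative.

Now take $z=Az_t$ with $A\to\infty$. For any $\gamma>0$,
$$
2A|z_t^*K(u)\mathbf Y|\le\gamma A^2(1+|u|)^{2\delta}+\gamma^{-1}(1+|u|)^{-2\delta}|z_t^*K(u)\mathbf Y|^2.
$$
For small $\gamma$ the first term is at most $A^2q_t(u)/2$. The second is $o(|u|)$, so its sum with $\Lambda(u)$ is bounded above. The maximizers of $\Lambda^{Az_t}$ therefore stay in a bounded set. On that set, $A^{-2}\Lambda^{Az_t}(u)\to q_t(0)-q_t(u)$ uniformly in $(t,u)$.

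For large $A$, then, zero is never a maximizer. The set of $t$ with a positive maximizer and the set with a negative maximizer are closed, non-empty, and cover $[0,\pi/2]$. They must intersect. So almost surely (A-15) holds for some $u\ne u'$ and some $z$ in the real span of $e_M$ and $e_{-M}$.

*Step 3: this has probability zero.* The matrix $\mathbf G(u)-\mathbf G(u')$ represents the integral operator on $[-1/2,1/2]$ with kernel
$$
c_\delta|t-t'|^{2\delta-1}\{e^{2\pi iu(t-t')}-e^{2\pi iu'(t-t')}\},\qquad c_\delta=2(2\pi)^{2\delta-1}\Gamma(1-2\delta)\sin\pi\delta. \tag{A-16}
$$
For $u\ne u'$ this kernel is continuous, and fails to be differentiable exactly on the diagonal. Its sections are thus linearly independent, and the operator has infinite rank. So does $K(u)-K(u')$.

Near any such pair $(u,u')$ we can choose three linearly independent columns of $K(u)-K(u')$. The corresponding three expressions in (A-15) form a $C^1$ Gaussian field with locally bounded density. It maps the four real parameters $(u,u',z)$ into $\mathbb R^6$.

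By Bulinskaya's lemma, a $C^1$ field from $\mathbb R^k$ to $\mathbb R^{k'}$ with $k'>k$ and locally bounded density almost surely has no zero (Azaïs and Wschebor, 2009, Chapter 6). Countably many neighbourhoods cover $\{u\ne u'\}$. This contradicts Step 2, and proves Proposition 2. ∎

### A.5 Differentiating the Score

The first claim of Proposition 3 was proved in A.1. For the second, it suffices by compactness to argue along a sequence $\psi_N\to\psi$. Use the aligned grid, and abbreviate
$$
\dot R=R^+[N^{-1}\partial_\xi],\quad\dot d_j=d_j^+[N^{-1}\partial_\xi],\quad A=R[\partial_i],\quad\dot A=R^+[N^{-1}\partial_i\partial_\xi],\quad B=R^{-1}\dot RR^{-1}.
$$
We must show that $H=\partial_iS+2\iota_i(\log N)S$ has standard deviation and mean $o(\log N)$.

*Variance.* Since $\Sigma=N^{2\delta}T(F)$, the quadratic part of $S$ carries a factor $N^{-2\delta}$. The derivative of that factor cancels in $H$. The quadratic part of $H$ is therefore
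$$
Y^*\bigl(R^{-1}\dot AR^{-1}-R^{-1}AB-BAR^{-1}\bigr)Y.
$$
Here $\|\dot A\|_2\le C$. By (A-2) and (A-4), $A/\log N$ is bounded and tends strongly to zero. Since $B$ converges in Hilbert–Schmidt norm, $\|AB\|_2=o(\log N)$. Hence $\operatorname{var}H=o(\log^2N)$.

*Mean.* We have $ES=0$. The information identity gives
$$
EH=-\operatorname{tr}(\dot RR^{-1}AR^{-1})-2\iota_i(\log N)\operatorname{tr}(\dot RR^{-1}).
$$
So it is enough to prove $\operatorname{tr}(\dot RG)\to0$ for two matrices $G$, with which we associate numbers $g_j$:

- $G=R^{-1}$, with $g_j=1$;
- $G=R^{-1}AR^{-1}/\log N$, with $g_j=d_j[\partial_i]/\log N$.

In both cases $|g_j|\le C$ and $|(G-g_j)e_j|\le Cr_j^{-1/2+\varepsilon}$. Write
$$
\operatorname{tr}(\dot RG)=\sum_j\dot d_jg_j+\sum_jt_j,\qquad t_j=\langle\dot Re_j,(G-g_j)e_j\rangle+g_j(\dot R_{jj}-\dot d_j).
$$
Lemma A.2 gives $|t_j|\le Cs_j^{\delta-1+\varepsilon}r_j^{-1/2+\varepsilon}$. For each $j$, either $r_j=s_j$ or $s_j\ge cN$. Hence $\sum_{|j|>k}|t_j|\le Ck^{\delta-1/2+2\varepsilon}$, and we may take limits in $\sum t_j$ term by term.

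In the second case $G\to0$ strongly and $g_j\to0$, so each $t_j\to0$. In the first case
$$
t_j\to\langle\dot{\mathbf R}(0)e_j,\mathbf R(0)^{-1}e_j\rangle-(2\delta/j)1\{j\ne0\}.
$$
This is odd in $j$, because $\mathbf R(u)_{jk}=\mathbf R(-u)_{-j,-k}$. Thus $\sum t_j\to0$ in both cases.

For the remaining sum, $\dot d_0=0$, and for $j\ne0$
$$
\dot d_j=\frac{2\pi\delta}N\chi(\lambda_j)\{\cot\pi(\lambda_j-\xi)-\cot\pi(\lambda_j+\xi)\}.
$$
Because $\sum_{j\ne0}\cot(\pi j/N)=0$, the sum $\sum\dot d_j$ is, up to $O(1/N)$, a Riemann sum for the smooth function
$$
-2\pi\delta\{\chi(-\lambda)\cot\pi(\lambda-\xi)+\chi(\lambda)\cot\pi(\lambda+\xi)\}.
$$
This function is odd, so $\sum\dot d_j\to0$. That settles the first case.

In the second case $g_j=L_j/\log N-2\iota_i$ whenever $\dot d_j\ne0$, where $L_j=\partial_i\log f(\lambda_j)$. For $0<j\le cN$,
$$
\dot d_j=O(1/j),\qquad\dot d_j+\dot d_{-j}=O(1/N),\qquad L_j-L_{-j}=O(j/N),
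$$
and $\sum_{0<|j|\le cN}|L_j|=O(N)$. For $|j|>cN$ we have $\dot d_jL_j=O(1/N)$. Pairing $j$ with $-j$ gives $\sum\dot d_jL_j=O(1)$. Hence $\sum\dot d_jg_j\to0$. ∎

### A.6 Expansion of the Estimators

All bounds in this section are uniform for $\psi$ in a compact subset of the interior of $\Psi$. Write $\ell_u(\vartheta')=\ell(\vartheta',\xi+u/N)$ and $\hat\vartheta_u=\hat\vartheta(\xi+u/N)$. Put
$$
\Delta_N(u)=\frac N{\log N}\{\hat\delta(\xi+u/N)-\delta^\circ\},\qquad\Lambda_N^P(u)=\ell^P(\xi+u/N)-\ell^P(\xi).
$$
Define $\Omega_N(u)=\nabla\partial_u\ell_u(\vartheta)/\log N+2\dot\Lambda_N(u)\iota$. Proposition 3 and (A-6) give
$$
\|\dot\Lambda_N(u)\|_{L^p}\le C(1+|u|)^2,\qquad\|\Omega_N(u)\|_{L^p}\le o(1)(1+|u|)^2. \tag{A-17}
$$

Fix $\varepsilon$ with $\delta+2\varepsilon<1/2$ on $\Psi$. Let $n=N^{\varepsilon/12}$, and let $\mathcal B$ be the ball of radius $N^{\varepsilon-1/2}$ about $\vartheta$. By (A-7), (A-8), (A-12), (A-17) and Markov's inequality, the following hold outside an event whose probability is $O(N^{-p})$ for every $p$:

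1. $\log Z(v)\le-N^{3\varepsilon/4}$ for $|v|\ge N^\varepsilon$, and $|\Lambda_N(u)|\le N^{\varepsilon/2}$ for $|u|\le n$.
2. $N^{-1}\nabla^2\ell_0=-\mathcal F+o(1)$ on $\mathcal B$, with a deterministic bound for the $o(1)$.
3. $|\nabla\partial_u\ell_u|+|\nabla^2\partial_u\ell_u|\le N^{\delta+\varepsilon}$ on $\mathcal B\times[-n,n]$.

Suppose these hold and $|u|\le n$. By the first, $\hat\vartheta_u$ lies in $\mathcal B$ and solves $\nabla\ell_u=0$. Therefore
$$
0=\nabla\ell_0(\hat\vartheta_u)-\nabla\ell_0(\hat\vartheta_0)+\int_0^u\nabla\partial_{u'}\ell_{u'}(\hat\vartheta_u)\,du'.
$$
By the third, replacing $\hat\vartheta_u$ with $\vartheta$ changes the integrand by $O(N^{\delta+2\varepsilon-1/2})=o(1)$. By the second,
$$
\frac N{\log N}(\hat\vartheta_u-\hat\vartheta_0)=\{\mathcal F^{-1}+o(1)\}\Bigl\{-2\Lambda_N(u)\iota+\int_0^u\Omega_N+o(1)|u|\Bigr\}. \tag{A-18}
$$
Also $\Lambda_N^P(u)$ lies between the values of $\ell_u-\ell_0$ at $\hat\vartheta_0$ and at $\hat\vartheta_u$. By the third property, both equal $\Lambda_N(u)+o(1)|u|$. For each fixed $t$ we conclude that
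$$
\sup_{|u|\le t}\bigl\{|\Delta_N(u)+2J\Lambda_N(u)|+|\Lambda_N^P(u)-\Lambda_N(u)|\bigr\}\xrightarrow{P}0. \tag{A-19}
$$
Moreover, for all $t\ge1$,
$$
\Bigl\|\sup_{|u|\le t}|\Delta_N(u)|\Bigr\|_{L^p}\le Ct^C. \tag{A-20}
$$
For $t\le n$ this follows from (A-17) and (A-18). For $t>n$, and on the exceptional event, the trivial bound $|\Delta_N|\le N$ suffices.

Let $\hat u=N(\hat\xi-\xi)$. Let $\nu_N$ be the probability measure on $N(\Xi-\xi)$ with density proportional to $\exp\Lambda_N^P$. We claim that, for every $p$ and $t\ge1$,
$$
P(|\hat u|>t)+E\nu_N(|u|>t)\le Ct^{-p}. \tag{A-21}
$$
Only $t\le N$ matters. We have $\exp\Lambda_N^P(u)\le\sup_{v_1}Z(v_1,u)$ and $\Lambda_N^P(\hat u)\ge0$. So (A-12) bounds the first term. It also shows that $\int_{|u|>t}\exp\Lambda_N^P\le e^{-ct}$, except with probability $Ce^{-ct}$. Off the exceptional event,
$$
\int_{-1}^1\exp\Lambda_N^P\ge\exp\bigl\{-1-\sup_{|u|\le1}|\Lambda_N(u)|\bigr\}.
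$$
By (A-17) this exceeds $e^{-ct/2}$, except with probability $Ct^{-p}$. This proves (A-21).

The vector in Theorem 1 equals $(\Delta_N(\hat u),\int\Delta_N\,d\nu_N)$. Decompose the range of $u$ into dyadic shells and apply (A-20) and (A-21). All moments of the vector are then bounded. The contribution of $|u|>t$ tends to zero in $L^p$ as $t\to\infty$, uniformly in $N$.

On $\{|\hat u|\le t\}$, (A-19) gives $\Delta_N(\hat u)=-2J\max_{|u|\le t}\Lambda_N+o_P(1)$. In the integral over $[-t,t]$, it lets us replace $\Delta_N$ by $-2J\Lambda_N$ and $\Lambda_N^P$ by $\Lambda_N$. Apply Proposition 1 and let $t\to\infty$. This gives the limit law. The bias formulae follow from the moment bounds and Proposition 2. ∎

### A.7 The Lower Bound and Its Attainment

Let $\mathbb E$ denote expectation when $\psi$ has density $\varpi$ and $X$ is drawn from $P_\psi$.

*Reduction.* Write $\vartheta^\circ=\hat\vartheta(\xi)$. By (A-12), $\sqrt N(\vartheta^\circ-\vartheta)$ has bounded moments of all orders. Expand $\nabla\ell(\vartheta^\circ,\xi)=0$ about $\vartheta$, using (A-7) and (A-8). Uniformly on the support of $\varpi$,
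$$
\nabla\ell(\psi)=\mathcal F_N(\vartheta^\circ,\xi)(\vartheta^\circ-\vartheta)+O_{L^2}(1).
$$
The event $|\vartheta^\circ-\vartheta|>1/\log N$ does not affect this. Its probability is smaller than any power of $1/N$, and all terms have polynomially bounded moments.

Integration by parts in $\vartheta$ gives $\mathbb E(\nabla\ell+\nabla\varpi/\varpi\mid X,\xi)=0$. A non-negative $C^2$ function of compact support satisfies $|\nabla\varpi|^2\le C\varpi$, so $\mathbb E|\nabla\varpi/\varpi|^2<\infty$. The matrix $\mathcal F_N(\vartheta^\circ,\xi)$ is a function of $(X,\xi)$ and is at least $cNI$. Therefore
$$
\|\mathbb E(\delta^\circ-\delta\mid X,\xi)\|_{L^2}\le C/N.
$$
Put $\mathcal D_N(T)^2=(N/\log N)^2\,\mathbb E(T-\delta^\circ)^2$. We may suppose it finite, since otherwise the regret is infinite. As $T-\delta^\circ$ is a function of $(X,\xi)$, expanding the square in (2) gives
$$
|\rho_N(T)-\mathcal D_N(T)^2|\le C\,\mathcal D_N(T)/\log N. \tag{A-22}
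$$

*Proof of Theorem 2.* Condition on $(X,\vartheta)$, which fixes $T$. Then
$$
\mathcal D_N(T)^2\ge\frac{N^2}{\log^2N}\,\mathbb E\operatorname{var}\{\hat\delta(\xi)\mid X,\vartheta\}=\int E_\psi\{\operatorname{var}_{\nu_N'}\Delta_N\}\,\varpi(\psi)\,d\psi,
$$
where $\nu_N'$ has density proportional to $\varpi(\vartheta,\xi+u/N)e^{\Lambda_N(u)}$.

Fix $\psi$ with $\varpi(\psi)>0$. The proof of (A-21) applies to $\nu_N'$. So (A-19), (A-20) and Proposition 1 give
$$
\operatorname{var}_{\nu_N'}\Delta_N\xrightarrow{\ \mathcal L\ }4J^2\int(\Lambda-\bar\Lambda)^2d\nu .
$$
Two applications of Fatou's lemma yield $\liminf\mathcal D_N(T_N)^2\ge4\int J^2V\varpi$. Now use (A-22) and Proposition 2. ∎

*Proof of Theorem 3.* By Theorem 1 and dominated convergence,
$$
\mathcal D_N(\tilde\delta)^2\to4\int J^2E\bar\Lambda^2\,\varpi\,d\psi .
$$
By (A-12), $\beta(\hat\psi)\to\beta(\psi)$ in probability and boundedly. Hence
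$$
\mathcal D_N\Bigl\{\hat\delta+\beta(\hat\psi)\frac{\log N}N\Bigr\}^2\to\int E(\beta-2J\Lambda^*)^2\,\varpi\,d\psi.
$$
Proposition 2 and (A-22) give both limits, and $U>0$ gives the strict inequality. ∎

### A.8 The Limit of Weak Persistence

Put $\Lambda^{(\delta)}(x)=\Lambda\{x/(4\pi^2\delta^2)\}$. This rescaling leaves $\Lambda^*$ and $\bar\Lambda$ unchanged. We show that $\Lambda^{(\delta)}$ converges to $\Lambda^{(0)}(x)=\mathcal W(x)-|x|/2$, where $\mathcal W$ is two-sided standard Brownian motion. We use the limiting forms of Lemmas A.1 and A.2 with $b=0$. Their constants are uniform for small $\delta$.

*Local convergence.* Let $|u|,|u'|\le\delta^{-3}$. Lemma A.1 gives $\|\mathbf R(u)-I\|\to0$, uniformly in such $u$.

Consider the block $|j|,|k|\le\delta^{-16}$. By Lemma A.2 with $\delta+\varepsilon\le1/4$, the parts of $\dot{\mathbf R}(u)$ and $\dot{\mathbf G}(u)$ outside this block have Hilbert–Schmidt norm $O(\delta^4)$. Inside it, the factors relating $\mathbf R$ to $\mathbf G$ tend to $1$ uniformly. Hence
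$$
\|\mathbf R(u)-\mathbf R(u')\|_2=\{1+o(1)\}\|\mathbf G(u)-\mathbf G(u')\|_2+O(\delta^4|u-u'|).
$$
By (A-16),
$$
\|\mathbf G(u)-\mathbf G(u')\|_2^2=4c_\delta^2\int_{-1}^1(1-|t|)|t|^{4\delta-2}\sin^2\{\pi(u-u')t\}\,dt,\qquad c_\delta\sim\delta.
$$
Put $x=4\pi^2\delta^2u$ and $x'=4\pi^2\delta^2u'$. For $x,x'$ in a compact set, $\|\mathbf R(u)-\mathbf R(u')\|_2^2$ is then at most $C|x-x'|$ and tends to $|x-x'|$. The same holds for $\|K(u)-K(u')\|_2^2$, while $\|K(u)\|\to0$.

The centred forms (A-11) are therefore jointly asymptotically normal, with the covariance of $\mathcal W$. They are tight by Kolmogorov's criterion. Finally $-E\Lambda(u)=\sum\{\tau_i-\log(1+\tau_i)\}$, where the $\tau_i$ are the eigenvalues of $\mathbf R(0)^{1/2}K(u)\mathbf R(0)^{1/2}$. This is at most $C|x|$ and tends to $|x|/2$, locally uniformly. So $\Lambda^{(\delta)}\to\Lambda^{(0)}$ in law on compact sets.

*Tails.* Put $\mathcal Z=\exp(\Lambda^{(\delta)}/4)$. Discarding coordinates can only increase the affinity. Keep only the $j$ between $u/8$ and $u/4$, and argue as in A.3. For these $j$ we have $1-|j/(j-u)|^{2\delta}\ge c\delta$. Hence
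$$
E\mathcal Z(x)^2\le Ce^{-c|x|},\qquad E\mathcal Z(x)^4=1.
$$
For $|x-x'|\le1$, use the demodulation property in A.4 and the inequality $|e^a-1|\le|a|\max(1,e^a)$. They give
$$
E|\mathcal Z(x)-\mathcal Z(x')|^4\le E\Lambda^{(\delta)}(x-x')^4+E\Lambda^{(\delta)}(x'-x)^4\le C|x-x'|^2.
$$
Interpolating between $L^2$ and $L^4$,
$$
\|\mathcal Z(x)\|_{L^{7/2}}\le Ce^{-c|x|},\qquad\|\mathcal Z(x)-\mathcal Z(x')\|_{L^{7/2}}\le Ce^{-c|x|}|x-x'|^{3/7}.
$$
Since $3/7>2/7$, Kolmogorov's criterion applies on each unit interval. It yields $E\sup_{|x|\ge t}\mathcal Z(x)^2\le Ce^{-ct}$, uniformly in small $\delta$.

Together with (A-14), this shows that $(\Lambda^*,\bar\Lambda)$ converges, in law and in all moments, to the corresponding pair for $\Lambda^{(0)}$.

*The Brownian constants.* The maximum of $\Lambda^{(0)}$ is the larger of two independent unit exponential variables. It has mean $3/2$ and variance $5/4$.

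By Girsanov's theorem $\Lambda^{(0)}$ also satisfies (A-13). The limit of $V=E\bar\Lambda^2$ is therefore the expected posterior variance of $\Lambda^{(0)}$. This equals $\Phi''(1)$, where
$$
\Phi(\tau)=E\log\int_{\mathbb R}e^{\tau\Lambda^{(0)}(x)}dx .
$$
Dufresne (1990) showed that, for $a>0$, $\int_0^\infty e^{2\{\mathcal W(t)-at\}}dt$ has the law of $1/(2\gamma_a)$. Here $\gamma_a$ is a gamma variable with shape $a$ and unit scale. The integral in $\Phi$ thus has the law of $2\tau^{-2}(\gamma+\gamma')/(\gamma\gamma')$, with $\gamma,\gamma'$ independent gamma variables of shape $1/\tau$. Its logarithm has all moments for every $\tau>0$, which justifies differentiating under the expectation.

With $\digamma=\Gamma'/\Gamma$, we obtain
$$
\Phi(\tau)=\log2-2\log\tau+\digamma(2/\tau)-2\digamma(1/\tau).
$$
Now $\digamma'(2)-\digamma'(1)=-1$, $\digamma''(1)=-2\zeta(3)$ and $\digamma''(2)=2-2\zeta(3)$. Hence
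$$
\Phi''(1)=2+4\{\digamma'(2)-\digamma'(1)\}+4\digamma''(2)-2\digamma''(1)=6-4\zeta(3).
$$
This proves Theorem 4. ∎
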